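\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{fullpage}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Cb}{\mathbf{C}_b}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mp}{\boldsymbol{\mathcal{M}}^+}
\newcommand{\OO}{\boldsymbol{\mathcal{O}}}
\newcommand{\St}{\boldsymbol{\mathcal{S}}}
\newcommand{\DD}{\boldsymbol{\mathcal{D}}}
\newcommand{\GG}{\boldsymbol{\mathcal{G}}}
\newcommand{\Mod}{\boldsymbol{\mathfrak{M}}}
\newcommand{\Proj}{\boldsymbol{\mathfrak{P}}}
\newcommand{\stp}{\mathsf{s}}
\newcommand{\wto}{\stackrel{w}{\rightarrow}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
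\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Converse compactness theorems for absorbing\\ and discounted Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov decision processes with Borel state and action spaces and a fixed initial distribution, under no compactness or continuity assumption. For an absorbing model, we prove that the set of occupation measures is weakly compact if and only if every bounded continuous reward admits an optimal policy. Once a stopping action is added to the model, these properties hold if and only if the model is uniformly absorbing and its transition kernel has a weak Feller property of Lusin type. The same Feller property is necessary and sufficient for weak compactness of the strategic measures, provided that two fixed actions are available at every state. Finally, in any model, the discount factors for which every bounded continuous reward admits an optimal policy form either the whole interval $(0,1)$ or a set $B$ with $\sum_{\beta\in B}(1-\beta)<\infty$, and every such set occurs.
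\end{abstract}
{\small
\par\noindent\textbf{Keywords:} Markov decision processes; occupation measures; strategic measures; existence of optimal policies; James' theorem
\par\noindent\textbf{AMS 2020 Subject Classification:} 90C40, 60B10, 46A50}

\section{Introduction}

A Markov decision process (MDP) with Borel state space $\X$ and Borel action space $\A$ is absorbing if every policy drives it into an absorbing set $\Delta$ in finite mean time. The total expected reward of a policy is then the integral of the reward function against a finite measure on $\X\times\A$, the \emph{occupation measure} of the policy. The convex analytic method obtains optimal policies, for constrained and unconstrained problems alike, by proving that the set $\OO$ of occupation measures is weakly compact.

The known proofs of compactness use two kinds of hypotheses. The first kind concerns the action sets and the transition kernel. It goes back to Sch\"al \cite{schal75}, who proved compactness of the set of strategic measures under a weak continuity condition (W) and under a setwise continuity condition (S). Balder \cite{balder89} gave a sufficient condition which covers both, and (W) and (S) remain the usual hypotheses in recent work such as \cite{nonstat26}. The second kind is \emph{uniform absorption}, a uniform integrability property of the absorption times introduced by Feinberg and Piunovskiy \cite{FP19}.

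Piunovskiy and Zhang \cite{PZ23} showed that, under (W) or (S), absorption alone does not make $\OO$ compact. For an isolated absorbing state, they proved that uniform absorption is equivalent to continuity of the projection from strategic measures to occupation measures. Dufour and Prieto-Rumeau \cite{DP-abs} proved that, under (S), it is also equivalent to compactness of $\OO$ in the weak-strong topology. Zhang and Zheng \cite{ZZ24} compared that topology with the weak one.

Our starting point is the note \cite{DP-note} of Dufour and Prieto-Rumeau. It shows that uniform absorption, continuity of the projection, and weak compactness of $\OO$ are equivalent under (S), and also under (W) together with conditions at the boundary of $\Delta$. It also exhibits a uniformly absorbing model satisfying (W) for which $\OO$ is relatively compact but not closed. So closedness of $\OO$ is a separate difficulty, which the standard hypotheses do not settle.

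This leads to two questions about the method itself. Is compactness of $\OO$ really needed for the existence of optimal policies? And how much continuity does compactness require from the transition kernel? We address both for arbitrary Borel models. The initial distribution is fixed throughout, and optimality refers to it. Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item For an absorbing MDP, $\OO$ is weakly compact if and only if every bounded continuous reward admits an optimal policy (Theorem \ref{th-main}). Hence, if the unconstrained problems can be solved by any means, then so can all feasible constrained problems with upper semicontinuous rewards that are bounded above.
\item If the controller of an absorbing MDP is also allowed to stop and collect a terminal reward, the properties in (i) hold if and only if the model is uniformly absorbing and satisfies a \emph{Lusin--Feller} condition (LF) (Theorem \ref{th-stop}). This condition asks that, along a subsequence of any sequence of policies, the state-action pair lie with high probability in a compact set on which the kernel is weakly continuous.
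\item For any MDP in which two fixed actions are available at every state, (LF) is necessary and sufficient for weak compactness of the strategic measures (Theorem \ref{th-strategic}). This is a converse to the theorems of Sch\"al and Balder.
\item For any MDP, let $B$ be the set of discount factors for which every bounded continuous reward admits an optimal policy. Then $B=(0,1)$ or $\sum_{\beta\in B}(1-\beta)<\infty$, and there is no other restriction on $B$ (Theorem \ref{th-discount}).
\end{enumerate}
Examples show that the stopping action in (ii) and the hypothesis on the actions in (iii) cannot be omitted.

Statement (i) is of the type of James' theorem \cite{james64}, and Lemma \ref{lem-monotone} is a monotone version of an argument of Pryce \cite{pryce66} and Simons \cite{simons72}. Related attainment criteria are used in the theory of risk measures \cite{delbaen22,JST06}. In James' theorem the set is assumed to be closed, whereas here closedness is the main thing to be proved. We derive it from closedness of $\OO$ for setwise convergence, which holds in every absorbing model by an argument from \cite{DP-abs}. For (ii) and (iii), the idea that continuity of an integral on a hereditary family of measures forces a Lusin property of the integrand appears in Fuglede's work on capacities \cite{fuglede71}. We prove directly the sequential form that we need.

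Section \ref{sec-2} contains the definitions and some preliminary facts. Statement (i) is proved in Section \ref{sec-3}, statement (ii) in Section \ref{sec-4}, and statements (iii) and (iv) in Section \ref{sec-5}.

\paragraph{Notation and terminology.}
We put $\N=\{0,1,\ldots\}$. A Borel space $\Z$ is a Borel subset of a Polish space. We write $\Cb(\Z)$ for its bounded continuous real functions and $\Mp(\Z)$ for its finite nonnegative Borel measures. The integral of $f$ against $\mu$ is $\mu(f)$, the measure with density $f$ with respect to $\mu$ is $f\mu$, and the Dirac measure at $z$ is $\delta_z$. A measure is \emph{carried by} a set if the complement of that set is null. For a measure $\mu$ on $\X\times\A$, its marginal on $\X$ is $\mu^\X$. For a kernel $q$ we write $qf(z)=\int f(y)q(\mathrm{d}y|z)$ and $\mu q=\int q(\cdot|z)\mu(\mathrm{d}z)$, and $\mu\otimes q$ is the measure $\mu(\mathrm{d}z)q(\mathrm{d}y|z)$.

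Given a family $\LL$ of bounded measurable functions on $\Z$, the $\LL$-topology on $\Mp(\Z)$ is generated by the mappings $\mu\mapsto\mu(f)$ with $f\in\LL$. The choice $\LL=\Cb(\Z)$ gives the weak topology, or $w$-topology, which is metrizable and whose convergence is written $\wto$. The family of all bounded measurable functions gives the setwise topology, or $s$-topology. On $\X\times\A$, the bounded Carath\'eodory functions (measurable, and continuous in the action) give the $ws$-topology.

\section{Definitions and preliminary results}\label{sec-2}

\paragraph{The control model.}
A control model is a tuple $\Mod=(\X,\A,\{\A(x):x\in\X\},Q,\eta)$. Here $\X$ and $\A$ are Borel spaces, the set $\K=\{(x,a):a\in\A(x)\}$ is Borel and contains the graph of a measurable function from $\X$ to $\A$, $Q$ is a stochastic kernel on $\X$ given $\K$, and $\eta$ is the initial distribution. Nothing else is assumed unless it is stated.

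\paragraph{Policies and strategic measures.}
Let $\mathbf{\Omega}=(\X\times\A)^\N$, with coordinates $(X_t,A_t)$ and histories $H_t=(X_0,A_0,\ldots,X_t)$ taking values in $\mathbf{H}_t=(\X\times\A)^t\times\X$. A policy $\pi\in\mathbf{\Pi}$ selects $A_t\in\A(X_t)$, for each $t$, according to a stochastic kernel on $\A$ given $\mathbf{H}_t$. We denote by $\mathbf{M}$ the set of stochastic kernels $\sigma$ on $\A$ given $\X$ with $\sigma(\A(x)|x)=1$ for all $x$, and we regard them as stationary policies. Every finite measure $\mu$ carried by $\K$ has the form $\mu^\X\otimes\sigma$ with $\sigma\in\mathbf{M}$: disintegrate $\mu$, and use the measurable selector of $\K$ on the exceptional null set.

The law of the process under $\pi$ is the strategic measure $\PP_\pi$, and $\St=\{\PP_\pi:\pi\in\mathbf{\Pi}\}$. By the same disintegration argument (see \cite{dynkin79}), a probability measure on $\mathbf{\Omega}$ belongs to $\St$ if and only if $X_0$ has law $\eta$ and
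\begin{equation}\label{eq-strategic}
(X_t,A_t)\in\K\ \hbox{ a.s.},\qquad \EE[h(H_t,A_t)f(X_{t+1})]=\EE[h(H_t,A_t)\,Qf(X_t,A_t)]
\end{equation}
for all $t\in\N$ and all bounded continuous $h$ and $f$. Weak convergence on $\mathbf{\Omega}$ amounts to weak convergence of the laws of each $H_t$.

\paragraph{Absorbing control models.}
Let $\Delta\subseteq\X$ be a Borel set such that $Q(\Delta|x,a)=1$ whenever $(x,a)\in\K$ and $x\in\Delta$, and let $T=\inf\{t:X_t\in\Delta\}$. We define
$$\K^\circ=\K\cap(\Delta^c\times\A),\qquad \eta^\circ=\eta(\cdot\cap\Delta^c),\qquad q(\cdot|x,a)=Q(\cdot\cap\Delta^c|x,a),$$
with $q=0$ outside $\K$. For $\pi\in\mathbf{\Pi}$, let $\nu_t^\pi=\PP_\pi\{T>t,\ (X_t,A_t)\in\cdot\}$. The measures $\nu_t=\nu^\pi_t$ satisfy
\begin{equation}\label{eq-flow}
\nu_t\hbox{ is carried by }\K^\circ,\qquad \nu_0^\X=\eta^\circ,\qquad \nu_{t+1}^\X=\nu_tq\qquad(t\in\N).
\end{equation}
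Conversely, every solution of \eqref{eq-flow} comes from a policy: write $\nu_t=\nu_t^\X\otimes\sigma_t$ and use $\sigma_t$ at time $t$.

\begin{definition}
The model $\Mod$ is absorbing to $\Delta$ if $\EE_\pi[T]<\infty$ for every $\pi\in\mathbf{\Pi}$. It is uniformly absorbing if, moreover, $\sup_{\pi}\sum_{t>k}\PP_\pi\{T>t\}\to0$ as $k\to\infty$.
\end{definition}

In an absorbing model we have $\sup_\pi\EE_\pi[T]<\infty$; see \cite[Sections 4.4 and 5.5]{dynkin79}. The occupation measure of $\pi$ is $\mu_\pi=\sum_t\nu_t^\pi$, and $\OO=\{\mu_\pi:\pi\in\mathbf{\Pi}\}\subseteq\Mp(\X\times\A)$. The projection $\Proj:\St\to\OO$ sends $\PP_\pi$ to $\mu_\pi$, and its continuity refers to the weak topologies.

\begin{definition}
In an absorbing model, a policy is optimal for the reward $r$ if it maximizes $\mu_\pi(r)=\EE_\pi[\sum_{t<T}r(X_t,A_t)]$ over $\mathbf{\Pi}$. The model is solvable if every $r\in\Cb(\X\times\A)$ admits an optimal policy.
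\end{definition}

\paragraph{The characteristic equation.}
A Borel set $N\subseteq\X$ is \emph{polar} if $\mu_\pi^\X(N)=0$ for every $\pi\in\mathbf{\Pi}$. The proof of the next lemma follows \cite[Section 3]{DP-abs}.

\begin{lemma}\label{lem-polar}
Let $\Mod$ be absorbing to $\Delta$. Let $\mu\in\Mp(\X\times\A)$ be carried by $\K$, and suppose that $\mu^\X$ vanishes on polar sets.
\begin{enumerate}[label=(\roman*)]
\item If $\mu^\X=\eta^\circ+\mu q$, then $\mu=\mu_\sigma$ for some $\sigma\in\mathbf{M}$.
\item If $\mu^\X=\mu q$, then $\mu=0$.
\end{enumerate}
Consequently, $\OO$ is convex and $s$-closed.
\end{lemma}
\textit{Proof.} Write $\mu=\mu^\X\otimes\sigma$ with $\sigma\in\mathbf{M}$, and let $q_\sigma(\cdot|x)=\int q(\cdot|x,a)\sigma(\mathrm{d}a|x)$. Put $\gamma=\eta^\circ$ in case (i) and $\gamma=0$ in case (ii). By iteration,
$$\mu^\X=\sum_{t<n}\gamma q_\sigma^t+\mu^\X q_\sigma^n.$$
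The last term has mass $\int\PP_{x,\sigma}\{T>n\}\mu^\X(\mathrm{d}x)$, where $\PP_{x,\sigma}$ is the law under $\sigma$ from the initial state~$x$. The Borel set $N=\{x:\PP_{x,\sigma}\{T=\infty\}>0\}$ is polar. Otherwise $\PP_\pi\{X_t\in N\}>0$ for some $\pi$ and $t$, and the policy which switches from $\pi$ to $\sigma$ at time $t$ would have $T=\infty$ with positive probability. So $\mu^\X(N)=0$, the last term tends to zero, and $\mu^\X=\sum_t\gamma q_\sigma^t$. This gives (i) and (ii).

By \eqref{eq-flow}, every occupation measure satisfies the hypotheses of (i). These hypotheses therefore describe $\OO$. They are equations of the form $\mu(g)=c$ with $g$ bounded and measurable, which proves the last statement.\eop

\paragraph{Weak convergence.}
We shall use the following standard facts on a Borel space $\Z$.

\begin{lemma}\label{lem-weak}
\begin{enumerate}[label=(\roman*)]
\item A bounded and uniformly tight sequence in $\Mp(\Z)$ has a $w$-convergent subsequence.
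\item If $\lambda_n\wto\lambda$ and all these measures are carried by a Borel set $\Gamma$, then for every $\epsilon>0$ there is a compact $C\subseteq\Gamma$ with $\sup_n\lambda_n(C^c)\le\epsilon$.
\item Let $\lambda_n\wto\lambda$ and let $g$ be bounded and measurable. Suppose that for every $\epsilon>0$ there is a closed set $C$ such that $g|_C$ is continuous and $\sup_n\lambda_n(C^c)\le\epsilon$. Then $\lambda(C^c)\le\epsilon$ for each such set, and $\lambda_n(g)\to\lambda(g)$.
\end{enumerate}
\end{lemma}
\textit{Proof.} Item (i) is the direct half of Prokhorov's theorem. In (ii), the portmanteau theorem shows that the convergence also holds in the Borel space $\Gamma$, on which each finite measure is tight. The claim is then Le Cam's theorem \cite[Appendix III, Theorem 8]{billingsley68}. In (iii), $\lambda(C^c)\le\epsilon$ because $C^c$ is open. Comparing $g$ with a Tietze extension of $g|_C$ bounded by $\|g\|_\infty$ gives $\limsup_n|\lambda_n(g)-\lambda(g)|\le4\epsilon\|g\|_\infty$.\eop

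\paragraph{The classical conditions.}
These will serve only for comparison. Both (W) and (S) require $x\mapsto\A(x)$ to be compact-valued and weakly measurable. In addition, (W) requires it to be upper semicontinuous and $Qf$ to be continuous on $\K$ for $f\in\Cb(\X)$, while (S) requires $Q(B|x,\cdot)$ to be continuous on $\A(x)$ for every $x$ and every Borel set $B$. The boundary condition (SCB) of \cite{DP-note} requires $Q(B|\cdot)$ to be continuous on $\K$ for every Borel set $B\subseteq\partial\Delta$. It is vacuous if $\Delta$ is open and closed. The set $\St$ is $w$-compact under (W) or (S) \cite{balder89,schal75}. For a uniformly absorbing model, $\OO$ is $w$-compact under (S), and under (W) and (SCB) \cite[Theorems 3.3 and 4.2]{DP-note}.

\section{Solvable absorbing control models}\label{sec-3}

\subsection{A compactness criterion for sets of measures}

In this subsection, $\Z$ is a Borel space and $\LL$ is a vector lattice of bounded measurable functions on $\Z$ which contains $\Cb(\Z)$ and is closed under uniform limits. We fix a nonempty set $\DD\subseteq\Mp(\Z)$ and put
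$$p(g)=\sup_{\mu\in\DD}\mu(g)\qquad\hbox{for bounded measurable $g$.}$$

\begin{lemma}\label{lem-monotone}
Suppose that the supremum defining $p(f)$ is attained for every $f\in\LL$. If $\{f_k\}\subseteq\LL$ decreases pointwise to a bounded function $g$, then $p(f_k)\downarrow p(g)$.
\end{lemma}
\textit{Proof.} Since $p(1)$ is attained, it is finite. So $p$ is finite, monotone, and continuous for the supremum norm. Fix $\epsilon>0$. Starting from $v_0=0$ and $k_0=0$, we define recursively, for $n\ge1$,
$$c_n=\lim_{k\to\infty}p(v_{n-1}+2^{1-n}f_k),\qquad u_n=v_{n-1}+2^{1-n}f_{k_n},\qquad v_n=v_{n-1}+2^{-n}f_{k_n},$$
where $k_n>k_{n-1}$ is chosen so that $p(u_n)\le c_n+4^{-n}\epsilon$. The limit defining $c_n$ is a decreasing one. The $f_k$ are uniformly bounded, so $u_n$ converges uniformly to $u=\sum_{j\ge1}2^{-j}f_{k_j}\in\LL$. The convergence is monotone because
$$u_n-u_{n+1}=2^{-n}(f_{k_n}-f_{k_{n+1}})\ge0.$$
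For $m\ge n$ we have $u_m\ge v_{n-1}+2^{1-n}f_{k_m}$, hence $p(u_m)\ge c_n$. It follows that $p(u)\ge c_n$ for all $n$.

Let $\mu\in\DD$ satisfy $\mu(u)=p(u)$. Then
$$2^{-n}\mu(f_{k_n}-f_{k_{n+1}})\le\mu(u_n)-\mu(u)\le p(u_n)-c_n\le4^{-n}\epsilon.$$
Multiplying by $2^n$ and summing over $n\ge1$ yields $\mu(f_{k_1})-\mu(g)\le\epsilon$. Since $f_{k_1}=u_1\ge u$, we obtain
$$p(g)\ge\mu(g)\ge p(u)-\epsilon\ge c_1-\epsilon=\lim_kp(f_k)-\epsilon.$$
The reverse inequality holds by monotonicity.\eop

The limit $g$ in this lemma need not belong to $\LL$. This allows us to dispense with closedness for the $\LL$-topology in the next result.

\begin{theorem}\label{th-abstract}
Let $\DD$ be convex and $s$-closed. Then $\DD$ is compact for the $\LL$-topology if and only if $\mu\mapsto\mu(f)$ attains its supremum on $\DD$ for every $f\in\LL$.
\end{theorem}
\textit{Proof.} Only the ``if'' part needs a proof. Let $\mathcal{K}$ be the set of linear functionals $\Lambda$ on $\LL$ with $\Lambda\le p$. As $-p(-f)\le\Lambda(f)\le p(f)$, Tychonoff's theorem shows that $\mathcal{K}$ is compact for pointwise convergence. Distinct measures in $\DD$ define distinct elements of $\mathcal{K}$. So it suffices to show that every $\Lambda\in\mathcal{K}$ comes from a measure in $\DD$.

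If $f\le0$, then $\Lambda(f)\le p(f)\le0$, and so $\Lambda$ is positive. If $f_k\downarrow0$ in $\LL$, then $0\le\Lambda(f_k)\le p(f_k)\to0$ by Lemma \ref{lem-monotone}. The lattice $\LL$ contains the constants and generates the Borel $\sigma$-algebra. By the Daniell--Stone theorem, there is $\mu\in\Mp(\Z)$ with $\Lambda(f)=\mu(f)$ for all $f\in\LL$.

Let $g$ be bounded and upper semicontinuous, and take $f_k\in\Cb(\Z)$ with $f_k\downarrow g$. By Lemma \ref{lem-monotone},
$$\mu(g)\le\mu(f_k)\le p(f_k)\downarrow p(g).$$
Now let $g$ be bounded and measurable. Since $\mu$ is inner regular with respect to closed sets, $\mu(g)$ is the supremum of $\mu(g')$ over the bounded upper semicontinuous functions $g'\le g$. For each of them, $\mu(g')\le p(g')\le p(g)$. Therefore $\mu(g)\le p(g)$ for every bounded measurable $g$.

The set $\DD$ is closed and convex in the space of finite signed measures, equipped with the topology of its duality with the bounded measurable functions. We have just seen that no such function separates $\mu$ from $\DD$. By the Hahn--Banach theorem, $\mu\in\DD$.\eop

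\subsection{Occupation measures and optimal policies}

We can now prove the first of our main results.

\begin{theorem}\label{th-main}
For any control model $\Mod$ absorbing to $\Delta$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Mod$ is solvable.
\item $\OO$ is $w$-compact.
\item For all upper semicontinuous functions $r_0,\ldots,r_m:\X\times\A\to[-\infty,\infty)$ which are bounded above, and all $c_1,\ldots,c_m\in\R$, the problem
$$\hbox{maximize }\mu_\pi(r_0)\quad\hbox{subject to}\quad\mu_\pi(r_i)\ge c_i\ \ (1\le i\le m),\quad\pi\in\mathbf{\Pi},$$
has an optimal solution in $\mathbf{M}$ whenever it is feasible.
\end{enumerate}
Likewise, $\OO$ is $ws$-compact if and only if every bounded Carath\'eodory reward admits an optimal policy.
\end{theorem}
\textit{Proof.} By Lemma \ref{lem-polar}, Theorem \ref{th-abstract} applies to $\DD=\OO$. With $\LL=\Cb(\X\times\A)$ it gives (a)$\Leftrightarrow$(b), and with the bounded Carath\'eodory functions it gives the last statement. Under (b), the problem in (c) asks for the maximum of an upper semicontinuous function on a nonempty compact subset of $\OO$. A maximizer exists, and it is generated by a stationary policy by Lemma \ref{lem-polar}(i). Finally, (c) with $m=0$ implies (a).\eop

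\section{Lusin--Feller absorbing control models}\label{sec-4}

We turn to the continuity properties of the transition kernel. The condition below and Lemmas \ref{lem-limit} and \ref{lem-lusin} do not use finiteness of $T$. In Section \ref{sec-5} we shall take $\Delta=\emptyset$ in them.

\subsection{Sufficiency of the Lusin--Feller condition}

\begin{condition}[\textbf{Condition (LF)}]
Every sequence of policies has a subsequence $\{\pi_n\}$ with the following property. For each $t\in\N$ and $\epsilon>0$ there is a compact set $C\subseteq\K^\circ$ such that the restriction of $qf$ to $C$ is continuous for every $f\in\Cb(\X)$, and
$$\PP_{\pi_n}\{T>t,\ (X_t,A_t)\notin C\}\le\epsilon\qquad\hbox{for all $n$.}$$
\end{condition}

For a constant sequence of policies, this property always holds by Lusin's theorem. The content of (LF) is the uniformity in $n$.

\begin{lemma}\label{lem-limit}
Under (LF), every sequence of policies has a subsequence $\{\pi_n\}$ for which there is $\pi\in\mathbf{\Pi}$ with $\nu_t^{\pi_n}\wto\nu_t^\pi$ for all $t\in\N$.
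\end{lemma}
\textit{Proof.} Take the subsequence given by (LF). By Lemma \ref{lem-weak}(i) and a diagonal extraction, we may assume that $\nu_t^{\pi_n}\wto\nu_t$ for all $t$. By Lemma \ref{lem-weak}(iii), $\nu_t$ is carried by $\K^\circ$ and $\nu_t^{\pi_n}(qf)\to\nu_t(qf)$ for $f\in\Cb(\X)$. Hence $\{\nu_t\}$ satisfies \eqref{eq-flow}.\eop

The equivalences of \cite{DP-note} extend to this setting. The second part of the proof is the domination argument of that paper.

\begin{proposition}\label{prop-suff}
Let $\Mod$ be absorbing to $\Delta$ and satisfy (LF). Then
$$\hbox{$\OO$ is $w$-compact}\ \Leftrightarrow\ \hbox{$\Mod$ is uniformly absorbing}\ \Rightarrow\ \hbox{$\Proj$ is continuous}.$$
If $\St$ is $w$-compact, the three properties are equivalent.
\end{proposition}
\textit{Proof.} Let $\Mod$ be uniformly absorbing. The series $\sum_t\nu_t^\pi$ then converges in total variation uniformly in $\pi$. So $\mu_{\pi_n}\wto\mu_\pi$ in Lemma \ref{lem-limit}, and $\OO$ is $w$-compact. Suppose also that $\PP_{\pi_n}\wto\PP_{\pi^*}$. The measure $\nu_t^{\pi_n}$ is dominated by the law of $(X_t,A_t)$ under $\pi_n$, so $\nu_t^\pi$ is dominated by its law under $\pi^*$. As $\nu_t^\pi$ is carried by $\Delta^c\times\A$, we get $\nu_t^\pi\le\nu_t^{\pi^*}$. By \eqref{eq-flow} and induction on $t$, these two measures have the same mass and are therefore equal. Thus $\mu_\pi=\mu_{\pi^*}$. This applies to every subsequence of a sequence converging to $\PP_{\pi^*}$, so $\Proj$ is continuous.

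Now let $\OO$ be $w$-compact. If $\Mod$ is not uniformly absorbing, there are $\epsilon>0$, policies $\pi_n$, and integers $k_n\to\infty$ with
\begin{equation}\label{eq-tail}
\sum_{t>k_n}\PP_{\pi_n}\{T>t\}\ge\epsilon\qquad\hbox{for all $n$.}
\end{equation}
We may assume that $\nu_t^{\pi_n}\wto\nu_t^\pi$ for all $t$ and that $\mu_{\pi_n}\wto\mu\in\OO$. For each $k$, the measure $\mu-\sum_{t\le k}\nu_t^\pi$ is the weak limit of $\sum_{t>k}\nu_t^{\pi_n}$, so it is nonnegative and has mass at least $\epsilon$. The same is then true of $\rho=\mu-\mu_\pi$. But $\rho\le\mu$ and $\rho^\X=\rho q$, which contradicts Lemma \ref{lem-polar}(ii).

The last statement holds because $\OO=\Proj(\St)$.\eop

\subsection{Necessity of the Lusin--Feller condition}

The next lemma passes from continuity along sequences of measures to pointwise continuity on large compact sets. It is essential that the hypothesis covers all the measures dominated by the $\nu_t^\pi$.

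\begin{lemma}\label{lem-lusin}
Suppose that, for every $t\in\N$, every sequence of policies $\{\pi_n\}$, and all measures $0\le\rho_n\le\nu_t^{\pi_n}$, there are a subsequence and a measure $\rho$ carried by $\K^\circ$ such that $\rho_n\wto\rho$ and $\rho_nq\wto\rho q$ along this subsequence. Then (LF) holds.
\end{lemma}
\textit{Proof.} Given a sequence of policies, use a diagonal extraction to obtain a subsequence $\{\pi_n\}$ such that, for each $t$, the measures $\nu_t^{\pi_n}$ converge weakly to a measure carried by $\K^\circ$. Fix $t$, write $\lambda_n=\nu_t^{\pi_n}$, call the limit $\lambda$, and let $\Z=\X\times\A$. Applying the hypothesis to subsequences, we see that for every measurable $\varphi:\Z\to[0,1]$ and every $f\in\Cb(\X)$,
\begin{equation}\label{eq-hered}
\varphi\lambda_n\wto\rho\quad\Longrightarrow\quad\lambda_n(\varphi\cdot qf)\to\rho(qf).
\end{equation}

Let $f:\X\to[0,1]$ be continuous and put $g=qf$. For continuous $\varphi$ we have $\varphi\lambda_n\wto\varphi\lambda$, so \eqref{eq-hered} gives $\lambda_n(\varphi g)\to\lambda(\varphi g)$. This means that $g\lambda_n\wto g\lambda$. We may therefore use \eqref{eq-hered} a second time, with $\varphi=g$, and we find $\lambda_n(g^2)\to\lambda(g^2)$. Expanding the square, we conclude that
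\begin{equation}\label{eq-square}
\lambda_n\big((g-h)^2\big)\to\lambda\big((g-h)^2\big)\qquad\hbox{for every $h\in\Cb(\Z)$.}
\end{equation}

Choose continuous functions $f_j:\X\to[0,1]$, $j\ge1$, which determine weak convergence in $\Mp(\X)$. Let $g_j=qf_j$ and
$$\Phi(z)=(z,g_1(z),g_2(z),\ldots)\in\Z\times[0,1]^\infty.$$
We metrize this product by $d(z,z')+\sum_j2^{-j}|y_j-y_j'|$, where $d$ is a metric for $\Z$. Given $\delta>0$, take continuous functions $h_j:\Z\to[0,1]$ with $\|g_j-h_j\|_{L^2(\lambda)}\le\delta$ for all $j$. The mapping $\Psi(z)=(z,h_1(z),h_2(z),\ldots)$ is continuous. If $F$ is bounded and $1$-Lipschitz, then, since the masses are at most one, \eqref{eq-square} yields
$$\limsup_n\lambda_n(|F\circ\Phi-F\circ\Psi|)\le\lim_n\sum_j2^{-j}\|g_j-h_j\|_{L^2(\lambda_n)}\le\delta.$$
Also $\lambda(|F\circ\Phi-F\circ\Psi|)\le\delta$ and $\lambda_n(F\circ\Psi)\to\lambda(F\circ\Psi)$. As $\delta$ is arbitrary, $\lambda_n\circ\Phi^{-1}\wto\lambda\circ\Phi^{-1}$.

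These image measures are carried by $\Gamma=\Phi(\K^\circ)$, which is the graph of a Borel mapping and hence a Borel set. By Lemma \ref{lem-weak}(ii), for each $\epsilon>0$ there is a compact $\Gamma_\epsilon\subseteq\Gamma$ with $\lambda_n\{\Phi\notin\Gamma_\epsilon\}\le\epsilon$ for all $n$. The projection of $\Gamma_\epsilon$ on $\Z$ is continuous and injective, so it is a homeomorphism onto a compact set $C\subseteq\K^\circ$. Its inverse is $\Phi|_C$. Hence each $qf_j$ is continuous on $C$, and by the choice of the $f_j$ so is $qf$ for every $f\in\Cb(\X)$. Finally, $\lambda_n(C^c)\le\epsilon$ for all $n$.\eop

Let $\Mod$ be absorbing to $\Delta$ and fix $x_\Delta\in\Delta$. The \emph{model with stopping} $\Mod^\stp$ is obtained by adding to $\A$ an isolated action $\stp$, available at every state, with $Q(\cdot|x,\stp)=\delta_{x_\Delta}$. A bounded continuous reward for $\Mod^\stp$ is a pair $r\in\Cb(\X\times\A)$, $R\in\Cb(\X)$. If $\tau$ is the first time at which $\stp$ is used, the total reward is
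\begin{equation}\label{eq-stopping}
\EE\Big[\sum_{t<\tau\wedge T}r(X_t,A_t)+R(X_\tau)\mathbf{I}_{\{\tau<T\}}\Big].
\end{equation}

To a policy $\gamma$ of $\Mod^\stp$ we associate a policy $\hat\gamma\in\mathbf{\Pi}$ by conditioning each decision on being different from $\stp$. Where $\stp$ has probability one, we use the measurable selector. On histories which do not contain $\stp$, the law under $\gamma$ has a density with respect to the law under $\hat\gamma$. This density is the product of the successive probabilities of not stopping, so it is at most one. On $\{T>t\}$ the action $\stp$ has not been used before time $t$, and therefore
\begin{equation}\label{eq-dom}
(\nu_t^\gamma)^\X\le(\nu_t^{\hat\gamma})^\X\qquad\hbox{and}\qquad\nu_t^\gamma|_{\X\times\A}\le\nu_t^{\hat\gamma}.
\end{equation}
In particular, $\Mod^\stp$ is absorbing to $\Delta$. We denote its set of occupation measures by $\OO^\stp$.

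\begin{theorem}\label{th-stop}
For any control model $\Mod$ absorbing to $\Delta$, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For all $r\in\Cb(\X\times\A)$ and $R\in\Cb(\X)$, some policy of $\Mod^\stp$ maximizes \eqref{eq-stopping}.
\item $\OO^\stp$ is $w$-compact.
\item $\Mod$ is uniformly absorbing and satisfies (LF).
\end{enumerate}
\end{theorem}
\textit{Proof.} The equivalence of (a) and (b) is Theorem \ref{th-main} for $\Mod^\stp$.

\smallskip\noindent\textit{(c) implies (b).} By \eqref{eq-dom}, $\Mod^\stp$ is uniformly absorbing. It also satisfies (LF). Indeed, given policies $\gamma_n$ of $\Mod^\stp$, apply (LF) to $\{\hat\gamma_n\}$. If $C$ is the compact set corresponding to $t$ and $\epsilon$, and $C_\X$ is its projection on $\X$, then by \eqref{eq-dom} the complement of $C\cup(C_\X\times\{\stp\})$ has $\nu_t^{\gamma_n}$-measure at most $2\epsilon$. The kernel $q$ vanishes on the added part. Proposition \ref{prop-suff} now gives (b).

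\smallskip\noindent\textit{(b) implies (c).} Each element of $\OO^\stp$ has the form $m+\zeta\otimes\delta_\stp$ with $m\in\Mp(\X\times\A)$ and $\zeta\in\Mp(\X)$, and its characteristic equation reads
$$mq=m^\X+\zeta-\eta^\circ.$$
Let $\GG$ be the set of measures $m$ obtained in this way. Since $\stp$ is isolated, $m$ and $\zeta$ depend continuously on the occupation measure, and by the above equation so does $mq$. Thus $\{(m,mq):m\in\GG\}$ is compact. By \eqref{eq-dom}, each element of $\GG$ is dominated by an element of $\OO$. Taking differences, we arrive at the following fact.
\begin{itemize}
\item[$(*)$] If $m_n\le m_n'$ belong to $\GG$ and $\rho_n=m_n'-m_n$, then along a subsequence $\rho_n\wto\rho$ and $\rho_nq\wto\rho q$, where $0\le\rho\le\mu$ for some $\mu\in\OO$.
\end{itemize}

We first check the hypothesis of Lemma \ref{lem-lusin}. Let $\rho_n=\varphi_n\nu_t^{\pi_n}$ with $\varphi_n$ measurable and $0\le\varphi_n\le1$. Following $\pi_n$ and stopping at time $t$ shows that $m_n=\sum_{j<t}\nu_j^{\pi_n}$ belongs to $\GG$. Alternatively, at time $t$ draw an action $a$ according to $\pi_n$, play it with probability $\varphi_n(X_t,a)$ and stop otherwise, and stop in any case at time $t+1$. This shows that $m_n+\rho_n\in\GG$. By $(*)$ and Lemma \ref{lem-lusin}, (LF) holds.

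Suppose now that $\Mod$ is not uniformly absorbing, and take $\epsilon$, $\pi_n$, and $k_n$ as in \eqref{eq-tail}. Apply $(*)$ to $m_n=\sum_{t\le k_n}\nu_t^{\pi_n}$ and $m_n'=\mu_{\pi_n}$. The limit $\rho$ has mass at least $\epsilon$. By \eqref{eq-flow}, we have $\rho_n^\X-\rho_nq=\nu_{k_n}^{\pi_n}q$, and the mass of this measure is at most
$$\PP_{\pi_n}\{T>k_n\}\le\sup_\pi\EE_\pi[T]/k_n\to0.$$
Hence $\rho^\X=\rho q$, which contradicts Lemma \ref{lem-polar}(ii).\eop

\subsection{Discussion}

Because (LF) is necessary in Theorem \ref{th-stop}, the known sufficient conditions fall under it.

\begin{corollary}\label{cor-classical}
Let $\Mod$ be absorbing to $\Delta$ and satisfy either (S), or (W) and (SCB). Then (LF) holds. Moreover, solvability, $w$-compactness of $\OO$, uniform absorption, and continuity of $\Proj$ are equivalent.
\end{corollary}
\textit{Proof.} Replace $Q$ with $(Q+\delta_{x_\Delta})/2$. This changes $q$ into $q/2$ and $\nu_t^\pi$ into $2^{-t}\nu_t^\pi$, so it does not affect (LF), and it makes the model uniformly absorbing. Each of (S), (W), and (SCB) is preserved by this change and by the addition of $\stp$. The results of \cite{DP-note} recalled in Section \ref{sec-2} give statement (b) of Theorem \ref{th-stop} for the modified model, and (LF) follows. The equivalences follow from Theorem \ref{th-main}, Proposition \ref{prop-suff}, and compactness of $\St$.\eop

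\begin{remark}\rm
Suppose that $\K^\circ$ is Polish in its relative topology and that $qf$ is of the first Baire class on $\K^\circ$ for each $f\in\Cb(\X)$. Then the graph $\Gamma$ in the proof of Lemma \ref{lem-lusin} is a $G_\delta$ subset of $\K^\circ\times[0,1]^\infty$, hence Polish. Under (LF), the family $\{\nu_t^\pi\circ\Phi^{-1}:\pi\in\mathbf{\Pi}\}$ is relatively $w$-compact in $\Mp(\Gamma)$, and so it is uniformly tight by Prokhorov's theorem. In this case no subsequence is needed in (LF): for given $t$ and $\epsilon$, one compact set serves for all policies. On general Borel spaces, $w$-compact sets of measures need not be uniformly tight \cite{preiss73}, which is the reason for the sequential formulation.
\end{remark}

Without the stopping action, compactness of the occupation measures implies neither half of statement (c) in Theorem \ref{th-stop}. For (LF), see Section \ref{sec-disc}. For uniform absorption we have the following example.

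\begin{example}\rm
Let $\X$ consist of $[0,1]$ and two isolated points $o$ and $*$, with $\eta=\delta_o$ and $\Delta=\{*\}$. Let $\A=\A(o)=[0,1]$ and $\A(x)=\{0\}$ for $x\ne o$. From $o$, an action $a>0$ leads to the state $a$ with probability $a$, and to $*$ otherwise. The process remains at a state $a>0$ with probability $1-a$, and moves to $*$ otherwise. The action $0$ leads from $o$ to the state $0$, and from there to $*$.

For every $a\in[0,1]$, the initial action $a$ yields the occupation measure $\delta_{(o,a)}+\delta_{(a,0)}$. The set $\OO$ consists of the mixtures of these measures, so it is $w$-compact. However, $\sum_{t>k}\PP\{T>t\}=(1-a)^k$ under the action $a>0$, and the model is not uniformly absorbing.
\end{example}

\section{Control models without absorption}\label{sec-5}

In this section $\Mod$ is an arbitrary control model and $\Delta=\emptyset$. Thus $T=\infty$, $\K^\circ=\K$, $q=Q$ on $\K$, and $\nu_t^\pi$ is the law of $(X_t,A_t)$. Condition (LF) is understood accordingly.

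\subsection{Strategic measures}

\begin{theorem}\label{th-strategic}
Consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item For every $t\in\N$ and every $F\in\Cb(\mathbf{H}_t)$, some policy maximizes $\EE_\pi[F(H_t)]$.
\item $\St$ is $w$-compact.
\item $\Mod$ satisfies (LF).
\end{enumerate}
In any control model, (a)$\Leftrightarrow$(b)$\Leftarrow$(c). If there are two distinct actions $a^0,a^1$ which belong to $\A(x)$ for every $x\in\X$, then the three statements are equivalent.
\end{theorem}
\textit{Proof of the equivalence of (a) and (b).} Clearly (b) implies (a). Assume (a). The set of laws of $H_t$ under all policies is described by the initial condition and the equations \eqref{eq-strategic} for the times before $t$. It is thus convex and $s$-closed, and it is $w$-compact by Theorem \ref{th-abstract}. Any sequence in $\St$ therefore has a subsequence along which the law of each $H_t$ converges within this set. The limits are consistent. Their Kolmogorov extension satisfies \eqref{eq-strategic} and is the weak limit of the subsequence.

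\smallskip\noindent\textit{Proof that (c) implies (b).} Along the subsequence given by (LF), the laws of each coordinate are uniformly tight. So the $\PP_{\pi_n}$ are uniformly tight, and we may assume that $\PP_{\pi_n}\wto\PP$. Apply Lemma \ref{lem-weak}(iii) on $\mathbf{\Omega}$ to the closed sets $\{(X_t,A_t)\in C\}$ and the function $h(H_t,A_t)\,qf(X_t,A_t)$. It shows that \eqref{eq-strategic} passes to the limit, so $\PP\in\St$.

\smallskip\noindent\textit{Proof that (b) implies (c) when $a^0,a^1$ exist.} We check the hypothesis of Lemma \ref{lem-lusin}. Let $0\le\rho_n\le\nu_t^{\pi_n}$. Take a continuous $\psi:\A\to[0,1]$ which equals $0$ near $a^0$ and $1$ near $a^1$. It suffices to treat $\psi\rho_n$ and $(1-\psi)\rho_n$ in turn. By symmetry, we may thus assume that all the $\rho_n$ are carried by $\X\times D$, where $D\subseteq\A$ is closed and $a^0\notin D$. Choose a continuous $\chi:\A\to[0,1]$ with $\chi=1$ on $D$ and $\chi(a^0)=0$.

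Write $\rho_n=\varphi_n\nu_t^{\pi_n}$ with $0\le\varphi_n\le1$. Let $\gamma_n$ be a policy which follows $\pi_n$ before time $t$. At time $t$ it draws $a$ according to $\pi_n$, plays it with probability $\varphi_n(X_t,a)$, and plays $a^0$ otherwise. Then $\chi\nu_t^{\gamma_n}=\rho_n$. Along a subsequence, $\PP_{\gamma_n}\wto\PP_\gamma$ for some policy $\gamma$. Hence $\rho_n\wto\rho=\chi\nu_t^\gamma$, which is carried by $\K$, and for $f\in\Cb(\X)$ we have
$$\rho_n(Qf)=\EE_{\gamma_n}[\chi(A_t)f(X_{t+1})]\to\EE_\gamma[\chi(A_t)f(X_{t+1})]=\rho(Qf).$$
Lemma \ref{lem-lusin} completes the proof.\eop

\subsection{Discounted rewards}

For $\beta\in(0,1)$, let $\Mod_\beta$ be obtained from $\Mod$ by adding an isolated absorbing state $*$ and replacing $Q$ with $\beta Q+(1-\beta)\delta_*$. This model is uniformly absorbing to $\{*\}$, and its set $\OO_\beta$ of occupation measures consists of the measures
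$$\mu_\pi^\beta=\sum_{t\ge0}\beta^t\nu_t^\pi,\qquad\pi\in\mathbf{\Pi}.$$
It satisfies (LF) exactly when $\Mod$ does. So Theorem \ref{th-stop} has the following consequence.

\begin{corollary}\label{cor-disc}
Fix $\beta\in(0,1)$. The model $\Mod$ satisfies (LF) if and only if, for all $r\in\Cb(\X\times\A)$ and $R\in\Cb(\X)$, the reward
$$\EE\Big[\sum_{t<\tau}\beta^tr(X_t,A_t)+\beta^\tau R(X_\tau)\mathbf{I}_{\{\tau<\infty\}}\Big]$$
attains its supremum over the policies with stopping.
\end{corollary}

In particular, solvability with stopping does not depend on $\beta$. Without stopping it may depend on $\beta$, and the next theorem describes exactly how. Let
$$B(\Mod)=\{\beta\in(0,1):\hbox{$\Mod_\beta$ is solvable}\}.$$
We call $B\subseteq(0,1)$ a \emph{Blaschke set} if it is at most countable and $\sum_{\beta\in B}(1-\beta)<\infty$. We recall that the zeros of a nonzero bounded holomorphic function on the unit disc satisfy $\sum(1-|z|)<\infty$, and that every such sequence is the zero sequence of a Blaschke product \cite[Theorems 15.21 and 15.23]{rudin87}. The following consequence is classical, and we include its short proof.

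\begin{lemma}\label{lem-zeros}
If $F(z)=\sum_tc_tz^t$ has $|c_t|\le1$ for all $t$ and is not identically zero, then its zeros in $(0,1)$ form a Blaschke set.
\end{lemma}
\textit{Proof.} On the disc $|z-1/2|<1/2$ we have $|z|^2<\mathrm{Re}\,z$, so $|1-z|^2<1-|z|^2\le2(1-|z|)$. Since $|F(z)|\le1/(1-|z|)$, the function $(1-z)^2F(z)$ is bounded on this disc. The change of variable $z=(1+y)/2$ then shows that $\sum(1-\beta)$, taken over the zeros $\beta\in[1/2,1)$, is finite. There are only finitely many zeros in $[0,1/2]$.\eop

\begin{theorem}\label{th-discount}
For any control model $\Mod$, either $B(\Mod)=(0,1)$ or $B(\Mod)$ is a Blaschke set. Conversely, every Blaschke set equals $B(\Mod)$ for some model with compact state and action spaces.
\end{theorem}
\textit{Proof of the dichotomy.} By Theorem \ref{th-main}, $\beta\in B(\Mod)$ if and only if $\OO_\beta$ is $w$-compact. Suppose that $B(\Mod)$ is not a Blaschke set, pick $\alpha\in B(\Mod)$, and let $\{\pi_n\}$ be any sequence of policies. After passing to a subsequence, $\{\mu_{\pi_n}^\alpha\}$ converges, and it is uniformly tight by Lemma \ref{lem-weak}(ii). Since $\nu_t^{\pi_n}\le\alpha^{-t}\mu^\alpha_{\pi_n}$, we may further assume that $\nu_t^{\pi_n}\wto\nu_t$ for every $t$. Then $\nu_0^\X=\eta$ and
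\begin{equation}\label{eq-allbeta}
\mu_{\pi_n}^\beta\wto\sum_t\beta^t\nu_t\qquad\hbox{for every $\beta\in(0,1)$.}
\end{equation}
For $\beta\in B(\Mod)$, the limit $\mu$ in \eqref{eq-allbeta} belongs to $\OO_\beta$. So it is carried by $\K$, as is each $\nu_t$, and $\mu^\X=\eta+\beta\mu Q$. It follows that, for each Borel set $E\subseteq\X$, the power series
$$\sum_{t\ge0}\big(\nu_{t+1}^\X(E)-\nu_tQ(E)\big)z^t$$
vanishes on $B(\Mod)$. By Lemma \ref{lem-zeros}, all its coefficients are zero. Thus $\{\nu_t\}$ satisfies \eqref{eq-flow} and comes from a policy. The limit in \eqref{eq-allbeta} then belongs to $\OO_\beta$ for every $\beta\in(0,1)$, and all these sets are $w$-compact.

\smallskip\noindent\textit{Proof of the converse.} Given a Blaschke set $B$, let
$$F(z)=\prod_{b\in B}\frac{b-z}{1-bz}=\sum_{t\ge0}c_tz^t,$$
with $F=1$ if $B$ is empty. The zero set of $F$ in the unit disc is $B$. The $c_t$ are real, and $|c_t|\le1$ because $|F|\le1$.

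Let $\X$ consist of $[0,1]^2\times\{-1,1\}$ and an isolated point $o$, and let $\eta=\delta_o$. Let $\A=\A(o)=[0,1]$ and $\A(x)=\{0\}$ for $x\ne o$. Put $\theta(a,y)=c_t$ if $a>0$ and $y=2^{-t}a$ for some $t\in\N$, and $\theta(a,y)=0$ otherwise. Define
$$\kappa_{a,y}=\sum_{i=\pm1}\frac{1+i\,\theta(a,y)}{2}\,\delta_{(a,y,i)},\qquad Q(\cdot|o,a)=\kappa_{a,a},\qquad Q(\cdot|(a,y,i),0)=\kappa_{a,y/2}.$$
The initial action $a$ yields the discounted occupation measure
$$m_a=\delta_{(o,a)}+\sum_{t\ge0}\beta^{t+1}\,\kappa_{a,2^{-t}a}\otimes\delta_0,$$
and $\OO_\beta$ is the set of mixtures of the $m_a$. The mapping $a\mapsto m_a$ is weakly continuous on $(0,1]$, and
$$m_a\wto m_0+\frac{\beta F(\beta)}{2}\big(\delta_{(0,0,1)}-\delta_{(0,0,-1)}\big)\otimes\delta_0\qquad\hbox{as $a\downarrow0$.}$$
If $F(\beta)=0$, this mapping is continuous on $[0,1]$. Then $\OO_\beta$ is a continuous image of the set of probability measures on $[0,1]$, so it is compact. If $F(\beta)\ne0$, the limit differs from $m_0$, which is the only element of $\OO_\beta$ that gives mass one to $(o,0)$. So $\OO_\beta$ is not closed. By Theorem \ref{th-main}, $B(\Mod)=B$.\eop

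\subsection{Discussion}\label{sec-disc}

Theorem \ref{th-discount} transfers existence of optimal policies from one criterion to another with no hypothesis on the model. For instance, if all bounded continuous rewards admit optimal policies for infinitely many discount factors bounded away from $1$, then they do so for every discount factor.

By Proposition \ref{prop-suff}, (LF) implies $B(\Mod)=(0,1)$. Hence a model with $B(\Mod)=\{1/2\}$ does not satisfy (LF), although $\Mod_{1/2}$ is uniformly absorbing and $\OO_{1/2}$ is $w$-compact. So the stopping action is needed to obtain (LF) in Theorem \ref{th-stop} and Corollary \ref{cor-disc}.

We end with two examples. The first shows how (LF) can be checked from the data. The second shows that the hypothesis on the actions in Theorem \ref{th-strategic} cannot be omitted.

\begin{example}\rm
Let $\X=\R\times[0,1]$, and let $\A(x)=\A$ be compact. The state $X_t=(Y_t,U_t)$ evolves by
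$$Y_{t+1}=G_1(Y_t,U_t,A_t)+\xi_t,\qquad U_{t+1}=G_2(Y_t,U_t,A_t)\in[0,1].$$
The $\xi_t$ are independent and have a common density. The functions $G_1$ and $G_2$ are bounded, measurable in $y$, and continuous in $(u,a)$. In general neither (W) nor (S) holds.

The law of $Y_0$ is fixed. For $t\ge1$, the law of $Y_t$ is a mixture of bounded translates of the law of the noise. These laws are therefore tight and absolutely continuous, uniformly over the policies. By the Scorza-Dragoni theorem, for each $t$ and $\epsilon$ there is a compact $D\subseteq\R$ with $\sup_\pi\PP_\pi\{Y_t\notin D\}\le\epsilon$ such that $G_1$ and $G_2$ are continuous on $C=D\times[0,1]\times\A$. So (LF) holds.
\end{example}

\begin{example}\rm
Let $\X$ consist of $[0,1]$ and three isolated points $o,e^+,e^-$, with $\eta=\delta_o$. Let $\A=\A(o)=\{0\}\cup\{1/n:n\ge2\}$ and $\A(x)=\{0\}$ for $x\ne o$. Under the action $1/n$, the state $X_1$ is uniform on the points $k2^{-n}\in(0,1)$ with $k$ odd. Under the action $0$ it is uniform on $[0,1]$. From $k2^{-n}\in(0,1)$, with $k$ odd and $n\ge2$, the process moves to $e^+$ if $k\equiv1\pmod4$ and to $e^-$ otherwise. From any other point of $[0,1]$ it moves to $e^+$ or $e^-$ with equal probabilities. It then stays where it is.

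The strategic measure of the action $1/n$ converges weakly to that of the action $0$. So $\St$, which is the set of mixtures of these measures, is $w$-compact. Suppose that (LF) holds. Apply it to the actions $1/n$ with $t=1$ and $\epsilon=1/2$, and let $C$ be the resulting compact set. The subset of $C$ on which $Q(\{e^+\}|\cdot)$ equals $0$ or $1$ is closed, and it has probability at least $1/2$ along the subsequence. Its projection on $\X$ must then meet $[0,1]$ in a set of Lebesgue measure at least $1/2$. But that set is countable. Hence (LF) fails.
\end{example}

\begin{thebibliography}{99}
\small

\bibitem{balder89} E.~J. Balder. On compactness of the space of policies in stochastic dynamic programming. \emph{Stochastic Process. Appl.}, 32:141--150, 1989.

\bibitem{billingsley68} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, New York, 1968.

\bibitem{nonstat26} \emph{A convex analytic theory for nonstationary constrained Markov decision processes with Borel spaces}. Preprint, arXiv:2612.38091, 2026.

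\bibitem{delbaen22} F.~Delbaen. Monetary utility functions on $C_b(X)$ spaces. Preprint, 2022.

\bibitem{DP-abs} F.~Dufour and T.~Prieto-Rumeau. Absorbing Markov decision processes. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024. arXiv:2309.07059.

\bibitem{DP-note} F.~Dufour and T.~Prieto-Rumeau. A note on weak compactness of occupation measures for an absorbing Markov decision process. arXiv:2402.10672, version of February 2024.

\bibitem{dynkin79} E.~B. Dynkin and A.~A. Yushkevich. \emph{Controlled Markov Processes}. Springer, New York, 1979.

\bibitem{FP19} E.~A. Feinberg and A.~Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. \emph{SIAM J. Control Optim.}, 57:163--191, 2019.

\bibitem{fuglede71} B.~Fuglede. Capacity as a sublinear functional generalizing an integral. \emph{Mat.-Fys. Medd. Danske Vid. Selsk.}, 38(7), 1971.

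\bibitem{james64} R.~C. James. Weakly compact sets. \emph{Trans. Amer. Math. Soc.}, 113:129--140, 1964.

\bibitem{JST06} E.~Jouini, W.~Schachermayer, and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.}, 9:49--71, 2006.

\bibitem{PZ23} A.~Piunovskiy and Y.~Zhang. On the continuity of the projection mapping from strategic measures to occupation measures in absorbing Markov decision processes. arXiv:2311.14043, 2023.

\bibitem{preiss73} D.~Preiss. Metric spaces in which Prohorov's theorem is not valid. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 27:109--116, 1973.

\bibitem{pryce66} J.~D. Pryce. Weak compactness in locally convex spaces. \emph{Proc. Amer. Math. Soc.}, 17:148--155, 1966.

\bibitem{rudin87} W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, New York, third edition, 1987.

\bibitem{schal75} M.~Sch\"al. On dynamic programming: compactness of the space of policies. \emph{Stochastic Process. Appl.}, 3:345--364, 1975.

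\bibitem{simons72} S.~Simons. A convergence theorem with boundary. \emph{Pacific J. Math.}, 40:703--708, 1972.

\bibitem{ZZ24} Y.~Zhang and X.~Zheng. Further remarks on absorbing Markov decision processes. arXiv:2403.20292, 2024.

\end{thebibliography}

\end{document}
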